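\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Trun}{\mathcal{T}}
\newcommand{\TEA}{\mathtt{TEA}}
\newcommand{\MYGA}{\mathtt{MYGA}}

\title{Tax Every Arm:\\ A Short Proof of the First-Order Regret Bound\\ for Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A first-order regret bound grows with the loss $L^*$ of the best expert instead of the horizon $T$. Allen-Zhu, Bubeck and Li proved such a bound for adversarial contextual bandits with $K$ arms and $N$ experts, using auxiliary experts defined through a fixed point. We give a proof of a few lines. The strategy subtracts a constant from the probability of every arm and updates the weights linearly, and the analysis uses only $\log(1+x)\le x$. The regret is at most $2\sqrt{KL^*\log N}+2K\log N$, which also removes the dependence on $T$ from the original bound. The same idea yields a short proof for the original algorithm.
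\end{abstract}

\section{Introduction}

In the contextual bandit problem a player chooses among $K$ arms with the help of a set $E$ of $N\ge2$ experts. Write $\Delta_K$ for the set of probability distributions on $[K]$. Round $t=1,\dots,T$ goes as follows.
\begin{itemize}
\item Every expert $e\in E$ announces its advice $\xi_t^e\in\Delta_K$.
\item The player chooses $p_t\in\Delta_K$, and the adversary chooses a hidden vector $\ell_t\in[0,1]^K$.
\item An arm $a_t$ is drawn from $p_t$. The player pays $\ell_t(a_t)$ and sees no other entry of $\ell_t$.
\end{itemize}
Advice and losses may depend on the past. The player's loss, the loss of expert $e$, and the regret are
\[
L_T=\E\sum_{t=1}^T\ell_t(a_t),\qquad
L_T^e=\E\sum_{t=1}^T\langle\xi_t^e,\ell_t\rangle,\qquad
R_T=L_T-\min_{e\in E}L_T^e .
\]
Throughout, $L^*$ denotes a given upper bound on $\min_{e\in E}L_T^e$.

The Exp4 strategy \cite{ACFS} has regret $O(\sqrt{KT\log N})$, and Agarwal et al.\ \cite{AKLLS} asked whether $L^*$ can take the place of $T$. For ordinary bandits this had been achieved by discarding arms of small probability \cite{AAGO}. Allen-Zhu, Bubeck and Li \cite[Theorem 1.1]{ABL} answered the question with their algorithm $\MYGA$, which satisfies
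\begin{equation}\label{eq:ABL}
R_T=O\Big(\sqrt{KL^*\log(NT)}+K\log(NT)\Big).
\end{equation}
Later work obtained oracle-efficient first-order bounds under realizability \cite{FK} and for i.i.d.\ data \cite{Mar}, the latter with a smooth rule that downweights unlikely arms. Our main result is a short proof of \eqref{eq:ABL}, in a sharper form and in the full adversarial model, by means of a strategy that we call $\TEA$ (Section~\ref{sec:alg}).

\begin{theorem}\label{th:main}
For every $\eta\in(0,1/K)$ and every $e\in E$, the strategy $\TEA$ satisfies
\begin{equation}\label{eq:main}
L_T\le\frac{L_T^e}{1-K\eta}+\frac{\log N}{\eta}.
\end{equation}
In particular, the choice $1/\eta=2K+\sqrt{KL^*/\log N}$ gives
\[
R_T\le2\sqrt{KL^*\log N}+2K\log N .
\]
\end{theorem}

The whole proof is in Section~\ref{sec:main}, and a reader who wants only the regret bound can stop there. Since the theorem of \cite{ABL} names a particular algorithm, we also prove it for that algorithm.

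\begin{theorem}\label{th:myga}
If its parameters obey $0<\eta\le\gamma\le\frac1{16K}$, then $\MYGA$ satisfies
\[
R_T\le16K\gamma L^*+\frac{4\log(NT)}{\eta}.
\]
In particular, \eqref{eq:ABL} holds with $\gamma=\Theta(\eta)$ and $\eta=\Theta\big(\min\big\{\frac1K,\sqrt{\frac{\log(NT)}{KL^*}}\big\}\big)$.
\end{theorem}

The closest earlier technique is due to Zhang, Zhang, Luo and Mineiro \cite{ZZLM}, who compete with the best fixed arm under graph feedback. They turn the exponential weights distribution $q$ into a sampling distribution $p$ by solving a fixed-point equation, designed so that the change pays for the variance of the loss estimates. For bandit feedback, and before smoothing, their equation reads $p(i)\propto q(i)p(i)/(p(i)+\eta)$. One solution is $p(i)=(q(i)/Z-\eta)_+$, with $Z$ determined implicitly by normalization. Soft truncation and its role are therefore already implicit in their work. Their analysis uses unbiased estimates, a refined second-order inequality for exponential weights, the fixed point, and a self-bounding step. Our contribution is to pair an explicit soft truncation with a linear update for which the total weight records the player's loss exactly. None of those four ingredients is then needed for Theorem~\ref{th:main}.

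The remaining ideas are classical. Comparing the total weight with a single weight is the weighted majority argument \cite{LW}. The linear update has the form of Prod \cite{CMS}, variants of which were studied for bandits in \cite{ZM}. Its denominator, a multiple of the sampling probability plus a constant, is a form of implicit exploration \cite{KNVM,Neu}.

\section{Algorithm Description}\label{sec:alg}

\subsection{Soft truncation}

Fix $\eta\in(0,1/K)$ and write $x_+=\max\{x,0\}$. We take a tax of $\eta$ from every arm, or all of its mass if it has less, and renormalize.

\begin{definition}
The \emph{soft truncation} of $q\in\Delta_K$ is the distribution
\[
p(i)=\frac{(q(i)-\eta)_+}{Z(q)},\qquad\text{where}\quad Z(q)=\sum_{j=1}^K(q(j)-\eta)_+\ \ge\ 1-K\eta\ >\ 0 .
\]
\end{definition}

\begin{example}
For $\eta=0.1$ and $q=(0.5,\,0.3,\,0.15,\,0.05)$, the tax leaves $(0.4,\,0.2,\,0.05,\,0)$, so $p=\frac1{13}(8,4,1,0)$.
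\end{example}

\subsection{Informal description}

Suppose for a moment that each expert recommends a single arm and that losses are $0$ or $1$. Whenever the player pays $1$, we remove an $\eta$ fraction of the total weight, and we take it from the experts who recommended the played arm. If these experts hold a fraction $q$ of the weight, each of their weights is multiplied by $1-\eta/q$, so its logarithm drops by at most $\eta/(q-\eta)$. This penalty is severe when $q$ is small. We compensate by playing the arm with probability proportional to $(q-\eta)_+$, which makes the expected penalty at most about $\eta$ for every value of $q$. The general strategy is as follows.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1:} $\TEA$ (Tax Every Arm), with parameter $\eta\in(0,1/K)$.

\smallskip
Set $w_1(e)=1$ for all $e\in E$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $W_t=\sum_{e\in E}w_t(e)$ and $q_t=\frac1{W_t}\sum_{e\in E}w_t(e)\,\xi_t^e$.
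\item Draw $a_t$ from the soft truncation $p_t$ of $q_t$.
\item For every $e\in E$, set
\begin{equation}\label{eq:update}
w_{t+1}(e)=w_t(e)\left(1-\eta\,\ell_t(a_t)\,\frac{\xi_t^e(a_t)}{q_t(a_t)}\right).
\end{equation}
\end{enumerate}
\end{minipage}}
\end{center}
A played arm has $q_t(a_t)>\eta$, so all weights stay positive.

\section{Proof of Theorem~\ref{th:main}}\label{sec:main}

Fix $e\in E$. We bound $\log w_{T+1}(e)$ from above and from below.

\paragraph{The total weight.}
Summing \eqref{eq:update} over all experts and using the definition of $q_t$ gives the identity $W_{t+1}=W_t\,(1-\eta\,\ell_t(a_t))$. Since $W_1=N$,
\begin{equation}\label{eq:upper}
\log w_{T+1}(e)\le\log W_{T+1}\le\log N-\eta\sum_{t=1}^T\ell_t(a_t).
\end{equation}

\paragraph{A single weight.}
Let $x_t(i)=\xi_t^e(i)\ell_t(i)\in[0,1]$. By \eqref{eq:update},
\[
\frac{w_t(e)}{w_{t+1}(e)}-1=\frac{\eta\,x_t(a_t)}{q_t(a_t)-\eta\,x_t(a_t)}\le\frac{\eta\,x_t(a_t)}{q_t(a_t)-\eta}.
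\]
Let $\E_t$ be the expectation over $a_t$, given everything determined before this draw. The sampling probability cancels the denominator:
\begin{equation}\label{eq:step}
\E_t\left[\frac{w_t(e)}{w_{t+1}(e)}-1\right]
\le\sum_{i:\,q_t(i)>\eta}\frac{q_t(i)-\eta}{Z(q_t)}\cdot\frac{\eta\,x_t(i)}{q_t(i)-\eta}
\le\frac{\eta\,\langle\xi_t^e,\ell_t\rangle}{1-K\eta}.
\end{equation}
Using $\log y\le y-1$ and summing over $t$, we get
\begin{equation}\label{eq:lower}
\E\log w_{T+1}(e)\ge-\frac{\eta\,L_T^e}{1-K\eta}.
\end{equation}

\paragraph{Combining the bounds.}
Comparing \eqref{eq:lower} with the expectation of \eqref{eq:upper} proves \eqref{eq:main}. For the best expert and the stated $\eta$, it gives
\[
R_T\le\frac{KL^*}{1/\eta-K}+\frac{\log N}{\eta}\le2\sqrt{KL^*\log N}+2K\log N .
\]
The proof of Theorem~\ref{th:main} is complete. \qed

\begin{remark}
In the spirit of \cite{Neu}, the same lines give a high-probability bound. By \eqref{eq:step} and $1+x\le\exp(x)$, the variable $w_{T+1}(e)^{-1}\exp\big(-\frac{\eta}{1-K\eta}\sum_t\langle\xi_t^e,\ell_t\rangle\big)$ has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $N/\delta$ for all $e$. On this event \eqref{eq:upper} yields
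\[
\sum_{t=1}^T\ell_t(a_t)\le\frac1{1-K\eta}\min_{e\in E}\sum_{t=1}^T\langle\xi_t^e,\ell_t\rangle+\frac{\log(N^2/\delta)}{\eta}.
\]
\end{remark}

\section{Proof of Theorem~\ref{th:myga}}\label{sec:myga}

The analysis in \cite{ABL} finds a good auxiliary expert by an extremal choice of threshold, summation by parts and a rounding argument. We replace these steps with one observation: a fixed geometric mixture of the auxiliary experts acts as a tax of order $\gamma$ (Lemma~\ref{lem:tax}). From now on $w_t$, $W_t$, $q_t$ and $p_t$ refer to $\MYGA$.

\subsection{The strategy}

We recall the definition from \cite{ABL}. The parameters are $\eta>0$ and a point $\gamma$ of the grid $G=\{\frac1{2T},\frac2{2T},\dots\}$. There is one auxiliary expert for each $s\in S=G\cap(\gamma,\frac12]$, so the enlarged set $E'=E\cup S$ has at most $N+T-1\le NT$ elements. For $e\in E'$ let
\[
w_t(e)=\exp\Big(-\eta\sum_{r<t}\langle\xi_r^e,\tilde\ell_r\rangle\Big),\qquad W_t=\sum_{e\in E'}w_t(e),
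\]
where $\tilde\ell_r$ equals $\ell_r(a_r)/p_r(a_r)$ at $a_r$ and zero elsewhere.

In round $t$, let $\zeta_t$ be the $w_t$-weighted average of the advice of the experts in $E$. Order the arms by decreasing $\zeta_t$. The shortest initial segment of $\zeta_t$-mass at least $\frac12$ is the \emph{majority}, and the other arms are the \emph{minority}. The hard truncation $\Trun_sq$ of $q\in\Delta_K$ sets to zero each minority coordinate with $q(i)\le s$, and restores total mass $1$ by scaling the majority coordinates by a common factor. The strategy takes $q_t\in\Delta_K$ solving
\begin{equation}\label{eq:fixed}
q_t=\lambda\,\zeta_t+\sum_{s\in S}\lambda_s\,\Trun_sq_t,\qquad
\lambda_s=\frac{w_t(s)}{W_t},\quad\lambda=1-\sum_{s\in S}\lambda_s>0 .
\end{equation}
It sets $\xi_t^s=\Trun_sq_t$ and plays from $p_t=\Trun_\gamma q_t$. Thus $q_t$ is the weighted average of all the advice in $E'$. A solution of \eqref{eq:fixed} exists (Section~\ref{sec:exists}), and what follows applies to any solution.

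\subsection{Preliminaries}

The next two lemmas collect routine facts that are also used in \cite{ABL}. We include their proofs, and omit $t$ when the round is fixed.

\begin{lemma}\label{lem:basic}
The majority has $q$-mass at least $\frac12$, and each majority arm has $q(i)\ge\frac1{2K}$. Every arm with $p(i)>0$ satisfies $q(i)\le p(i)\le(1+2K\gamma)q(i)$.
\end{lemma}

\begin{proof}
On a majority arm $\Trun_sq(i)\ge q(i)$, so \eqref{eq:fixed} forces $q(i)\ge\zeta(i)$. This proves the first claim. The last majority arm and the arms after it have $\zeta$-mass above $\frac12$, so $\zeta(i)\ge\frac1{2K}$ on the majority. Finally, $\Trun_\gamma$ moves mass at most $K\gamma$, and hence scales the majority by a factor in $[1,1+2K\gamma]$. It does not change the surviving minority arms.
\end{proof}

Let $\bar\ell_t(i)=\ell_t(i)\mathbf 1\{p_t(i)>0\}=\E_t\tilde\ell_t(i)$, so that $L_T=\E\sum_t\langle p_t,\bar\ell_t\rangle$. Put
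\[
V=\E\sum_{t=1}^T\sum_{i=1}^K\bar\ell_t(i),\qquad B=\frac{\log(NT)}{\eta}+\frac{\eta V}2 .
\]

\begin{lemma}\label{lem:exp}
Every $e\in E'$ satisfies $\E\sum_t\langle q_t-\xi_t^e,\bar\ell_t\rangle\le B$.
\end{lemma}

\begin{proof}
The inequalities $\exp(-x)\le1-x+x^2/2$ for $x\ge0$ and $\xi_t^e(a_t)^2\le\xi_t^e(a_t)$ give
\[
\log\frac{W_{t+1}}{W_t}\le-\eta\langle q_t,\tilde\ell_t\rangle+\frac{\eta^2}2q_t(a_t)\tilde\ell_t(a_t)^2
\le-\eta\langle q_t,\tilde\ell_t\rangle+\frac{\eta^2}2\sum_i\tilde\ell_t(i),
\]
where the last step uses $q_t(a_t)\le p_t(a_t)$. Sum over $t$, use $W_1\le NT$ and $W_{T+1}\ge w_{T+1}(e)$, and take expectations.
\end{proof}

\subsection{A mixture of hard truncations is a tax}

For $j\ge1$ let $s_j=\min\{2^j\gamma,\frac12\}\in S$, and define $u_t=\sum_{j\ge1}2^{-j}\,\xi_t^{s_j}$.

\begin{lemma}\label{lem:tax}
Every arm with $p(i)>0$ satisfies $q(i)-u(i)\ge\gamma-6K\gamma\,p(i)$.
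\end{lemma}

\begin{proof}
A minority arm with $p(i)>0$ has $2^{n-1}\gamma<q(i)\le2^n\gamma$ for some $n\ge1$. Since $q(i)\le\frac12$ by Lemma~\ref{lem:basic}, $\Trun_{s_j}$ sets this arm to zero exactly when $j\ge n$. Hence
\[
q(i)-u(i)=2^{1-n}q(i)\in(\gamma,2\gamma],
\]
which proves the claim for such arms. The other minority arms have $q(i)\le\gamma$. So passing from $q$ to $u$ moves mass at most $2K\gamma$ to the majority, where it is shared in proportion to $q$. By Lemma~\ref{lem:basic}, a majority arm therefore satisfies
\[
u(i)-q(i)\le4K\gamma\,q(i)\le6K\gamma\,q(i)-\gamma\le6K\gamma\,p(i)-\gamma.\qedhere
\]
\end{proof}

\subsection{Combining the bounds}

Average Lemma~\ref{lem:exp} over the experts $s_j$ with weights $2^{-j}$. By Lemma~\ref{lem:tax}, this gives $\gamma V-6K\gamma L_T\le B$. Since $\eta\le\gamma$, we have $2B\le2\log(NT)/\eta+\gamma V$, and therefore
\[
B\le\frac{2\log(NT)}{\eta}+6K\gamma L_T .
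\]
Now apply Lemma~\ref{lem:exp} to the best expert in $E$. Lemma~\ref{lem:basic} gives $q_t\ge(1-2K\gamma)p_t$, and $\bar\ell_t\le\ell_t$, so
\[
R_T\le B+2K\gamma L_T\le\frac{2\log(NT)}{\eta}+8K\gamma\,(L^*+R_T).
\]
As $8K\gamma\le\frac12$, the first claim of Theorem~\ref{th:myga} follows.

For the second claim we may assume $L^*\le T$. We may also assume $T\ge16K$, since otherwise every strategy has $R_T<16K$. Then $\eta=\min\{\frac1{32K},\sqrt{\log(NT)/(KL^*)}\}$ is at least $\frac1{2T}$, so there is a grid point $\gamma\in[\eta,2\eta]$. These parameters give
\[
R_T\le36\sqrt{KL^*\log(NT)}+128K\log(NT),
\]
which is \eqref{eq:ABL}. \qed

\section{Existence of $q_t$}\label{sec:exists}

It remains to check that $\MYGA$ is well defined. The monotonicity argument given in \cite{ABL} for two arms suffices for all $K$, because it can be applied to each coordinate separately.

\begin{lemma}
Equation \eqref{eq:fixed} has a solution in $\Delta_K$.
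\end{lemma}

\begin{proof}
For a minority arm $i$, the map $F_i(x)=\lambda\zeta(i)+\sum_{s\in S}\lambda_s\,x\,\mathbf 1\{x>s\}$ is nondecreasing and sends $[0,\zeta(i)]$ into itself. Hence $q(i)=\sup\{x\in[0,\zeta(i)]:x\le F_i(x)\}$ is a fixed point of $F_i$. Give the remaining mass, which is at least $\frac12$, to the majority arms in proportion to $\zeta$. The two sides of \eqref{eq:fixed} are now probability vectors that agree on the minority and are proportional to $\zeta$ on the majority. They are therefore equal.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKLLS} A.~Agarwal, A.~Krishnamurthy, J.~Langford, H.~Luo, and R.~E. Schapire. Open problem: First-order regret bounds for contextual bandits. In \emph{COLT}, 2017.

\bibitem{ABL} Z.~Allen-Zhu, S.~Bubeck, and Y.~Li. Make the minority great again: First-order regret bound for contextual bandits. In \emph{ICML}, 2018. arXiv:1802.03386.

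\bibitem{AAGO} C.~Allenberg, P.~Auer, L.~Gy\"orfi, and G.~Ottucs\'ak. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. In \emph{ALT}, 2006.

\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.

\bibitem{FK} D.~J. Foster and A.~Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. In \emph{NeurIPS}, 2021. arXiv:2107.02237.

\bibitem{KNVM} T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. In \emph{NIPS}, 2014.

\bibitem{LW} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108(2):212--261, 1994.

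\bibitem{Mar} T.~V. Marinov. Oracle-efficient first-order regret bounds for general agnostic contextual bandits. arXiv:2612.44162.

\bibitem{Neu} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In \emph{NIPS}, 2015.

\bibitem{ZZLM} M.~Zhang, Y.~Zhang, H.~Luo, and P.~Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861, 2026.

\bibitem{ZM} J.~Zimmert and T.~V. Marinov. Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480, 2024.

\end{thebibliography}
\end{document}
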